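\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}

\title{CNFs of bounded treewidth are hard for imbalanced weak DNNFs of bounded repetition and easy for nondeterministic semantic read-twice programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decomposable Negation Normal Forms (\textsc{dnnf}s) represent \textsc{cnf}s of primal treewidth $k$ in \textsc{fpt} size, whereas read-once branching programs need size $n^{\Omega(k)}$. Razgon asked whether \textsc{fpt} size can be reached with $\alpha$-imbalanced conjunctions, in which at most one input depends on more than $n^{\alpha}$ variables. He also asked whether branching programs can reach it by reading each variable a bounded number of times.

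We prove that even the two resources together are insufficient for \emph{weak} \textsc{dnnf}s, a class that contains all \textsc{dnnf}s and all monotone circuits. For all fixed $d$ and $\alpha<1$ and all sufficiently large $k$, there are monotone $2$-\textsc{cnf}s of treewidth at most $k$ for which $\alpha$-imbalanced weak \textsc{dnnf}s of repetition $d$ need size $n^{\Omega_d((1-\alpha)k)}$. The case $d=1$ answers the first question. The general case proves Razgon's conjecture that the $d$-pathwidth of a graph $G$ can be $\Omega_d(tw(G)\log n)$.

We also prove that the lower bound fails once inconsistent paths are allowed and only consistent ones are restricted. Every \textsc{cnf} of primal treewidth $k$ has a nondeterministic \emph{semantic} read-twice branching program of size $2^{2^{O(k)}}n^{O(1)}$. The case of syntactic bounded repetition with unrestricted negations remains open.
\end{abstract}

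\noindent{\bf Keywords:} knowledge compilation, branching programs, $d$-pathwidth, lower bounds, fixed-parameter tractability.

\section{Introduction}
\subsection{Statement of the results and motivation}
A \textsc{cnf} with $n$ variables and primal treewidth $k$ has a \textsc{dnnf} of size $2^{O(k)}n^{O(1)}$ \cite{Darwiche}. A nondeterministic branching program (\textsc{nbp}) that reads every variable once may need size $n^{\Omega(k)}$ \cite{RazgonAlgo}. What must be added to a branching program to bring its size down to \textsc{fpt}? Two candidates have been studied.

The first is a limited form of conjunction, which originates in \cite{LLY}. A conjunction gate is \emph{$\alpha$-imbalanced} if at most one of its inputs depends on more than $n^{\alpha}$ variables. Razgon \cite[Theorem 1]{RazgonImb} proved a lower bound of $n^{\Omega((1-\alpha)\sqrt{k})}$ for Decision \textsc{dnnf}s with such gates. He asked whether general \textsc{dnnf}s with such gates achieve \textsc{fpt} size \cite[Question 1]{RazgonImb}.

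The second is repetition. If every variable occurs in a bounded number of clauses, two passes over the variables already give \textsc{fpt} size \cite{RazgonSplit}. This applies to the hard instances of both \cite{RazgonAlgo} and \cite{RazgonImb}, so neither lower bound survives a second reading of the input. For general \textsc{cnf}s of bounded treewidth, the power of bounded repetition was left open in \cite{RazgonSplit}. An \textsc{xp} lower bound is known when all the passes follow one common order of the variables \cite{RazgonObl}.

We study the two resources together. A circuit in negation normal form (\textsc{nnf}) is a \emph{weak} \textsc{dnnf} \cite{Akshay} if no conjunction has a literal below one input and the opposite literal below the other. The inputs may share variables, yet satisfiability can still be tested as for \textsc{dnnf}s. The \emph{repetition} of a weak \textsc{dnnf} is the largest number of occurrences of a variable in one of its certificates (proof trees). The \textsc{dnnf}s are the weak \textsc{dnnf}s of repetition $1$. Monotone read-$d$-times \textsc{nbp}s are $0$-imbalanced weak \textsc{dnnf}s of repetition at most $d$.

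For a graph $G$, we write $\varphi(G)$ for the conjunction of the clauses $(u\vee v)$, $\{u,v\}\in E(G)$.

\begin{theorem}\label{th:lower}
For every integer $d\geq 1$ there are $\gamma_d>0$ and $k_d$ such that the following holds for all $0\leq\alpha<1$ and $k\geq k_d$. There are infinitely many graphs $G$ of treewidth at most $k$ such that every $\alpha$-imbalanced weak \textsc{dnnf} of repetition at most $d$ representing $\varphi(G)$ has size at least $n^{\gamma_d(1-\alpha)k}$, where $n=|V(G)|$.
\end{theorem}

With $d=1$, this answers Question 1 of \cite{RazgonImb} negatively, with an exponent linear in $k$. With $\alpha=0$, it is an \textsc{xp} lower bound for monotone read-$d$-times \textsc{nbp}s, with no assumption on the order of reading.

The theorem also has a purely graph-theoretical consequence. The \emph{$d$-pathwidth} of $G$ is the least $p$ such that $G$ is a union of $d$ graphs of pathwidth at most $p$. Conjecture 1 of \cite{RazgonSplit} states that for each $d$, some class of graphs of unbounded treewidth has $d$-pathwidth $\Omega_d(tw(G)\log n)$.

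\begin{corollary}\label{cor:pw}
For every $d\geq 1$ and every sufficiently large $k$, there are infinitely many graphs of treewidth at most $k$ and $d$-pathwidth at least $\frac{\gamma_d}{2}k\log n$, where $n$ is the number of vertices. In particular, Conjecture 1 of \cite{RazgonSplit} is true.
\end{corollary}

It was shown in \cite{RazgonSplit} that the conjecture would give an \textsc{xp} lower bound for those monotone \textsc{nbp}s whose paths split into $d$ read-once pieces. Theorem \ref{th:lower} does not need that restriction.

For each fixed $d$, the exponent in Theorem \ref{th:lower} has the right dependence on $k$ and $\alpha$, up to an additive constant.

\begin{proposition}\label{prop:tight}
Let $G$ have $n$ vertices and treewidth at most $k$, let $1\leq d\leq n$, and let $0\leq\alpha<1$. Then $\varphi(G)$ has a monotone $\alpha$-imbalanced \textsc{nnf} of repetition at most $d$ and size $2^{O(k)}n^{(1-\alpha)(k+1)/d+O(1)}$.
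\end{proposition}

In particular, if $d$ tends to infinity with $n$, however slowly, then size $f(k)n^{O(1)}$ suffices for $\varphi(G)$.

One might expect weak decomposability to be a mere convenience in Theorem \ref{th:lower}. Our second main result shows that it is essential. An \textsc{nbp} is \emph{semantic read-twice} if every consistent source-sink path reads each variable at most twice.

\begin{theorem}\label{th:upper}
Every \textsc{cnf} with $n$ variables and primal treewidth $k$ is represented by a semantic read-twice \textsc{nbp} of size $2^{2^{O(k)}}n^{O(1)}$.
\end{theorem}

Thus, when repetition is counted along consistent paths, branching programs of bounded repetition do achieve \textsc{fpt} size. By Theorem \ref{th:lower}, they can do so only by having inconsistent paths, even if the \textsc{cnf} is monotone.

\subsection{Overview of our approach}
Following the large input of each conjunction, as the mainstream paths of \cite{RazgonImb} do, we turn the circuit into a monotone program whose edges test small sets of variables. We then count bottlenecks as in \cite{RazgonAlgo}. Our bottleneck is a \emph{pair} of nodes such that passing between them forces $\Omega_d((1-\alpha)k\log n)$ variables to be true.

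The hard graph is built on a tree in which every node carries a bounded set of its ancestors, called its bag, and the children realize every way of forgetting part of the bag. Trees of cliques have been used before as Ramsey-type obstructions to partitioning \cite{DOSV}. The difficulty here is quantitative: the branching must be bounded, and the gain must be linear in the height.

The combinatorial engine is the following statement. Give every node a few intervals on a line, so that every bag can be pierced by a few points. Then some point pierces a number of nodes that is linear in the height. The proof rests on a Helly-type property. After the intervals are suitably closed under intersection chains, every large bag has a node that is covered whenever all the others are. Forgetting that node loses nothing, so the last bag of a well-chosen branch controls the whole branch.

To apply the engine, we regard the positions on an accepting path as the line. Forcing depends on two positions, while the engine deals with one. An extremal argument removes this mismatch. It finds a large part of the tree in which one of the two positions can always be taken from a small fixed set.

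For Theorem \ref{th:upper}, we run the usual dynamic programming over a tree decomposition, cut into blocks. The program cannot remember the tables at the many exits of a block. It therefore certifies a subset of each table and remembers only the total size. When the exact tables are computed later, equality of the totals shows that nothing was omitted. This is the counting idea of Immerman and Szelepcs\'enyi \cite{Immerman,Szel}. The blocks are placed adaptively, away from the certificates already used, so that no variable serves in certificates for two exits. A second counter, in the spirit of \cite{RA}, forces the certificates to be canonical.

\subsection{Structure of the paper}
Section \ref{sec:prelim} contains the definitions. Section \ref{sec:lower} proves Theorem \ref{th:lower}, Corollary \ref{cor:pw} and Proposition \ref{prop:tight}, assuming the combinatorial engine, which is proved in Section \ref{sec:engine}. Section \ref{sec:upper} proves Theorem \ref{th:upper} and can be read independently. Section \ref{sec:conclusion} discusses open questions. The Appendix proves the translation of circuits into programs.

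\section{Preliminaries}\label{sec:prelim}
\subsection{Graphs, trees and CNFs}
Logarithms are binary. An \emph{interval} is a non-empty set $[i,j]$ of consecutive integers. A node of a rooted tree is its own ancestor and descendant. Two nodes are \emph{comparable} if one is an ancestor of the other.

We consider $\varphi(G)$ only for graphs without isolated vertices. Its variables are $V(G)$ and its primal graph is $G$. We write ${\bf 1}_u$ for the assignment whose only zero is $u$, and ${\bf 1}_{u,z}$ for the assignment whose only zeros are $u$ and $z$.

\subsection{Weak DNNFs and branching programs}
An \textsc{nnf} $C$ is a circuit with one output, literals as inputs, and binary $\wedge$ and $\vee$ gates. Every gate has a path to the output, and constants are assumed to have been propagated away. The size $|C|$ is the number of gates, inputs included. For a gate $t$, $Var(t)$ is the set of variables whose literals have a path to $t$. If $C$ has $n$ variables, then $t$ is \emph{large} if $|Var(t)|>n^{\alpha}$ and \emph{small} otherwise. The circuit is \emph{$\alpha$-imbalanced} if every $\wedge$ gate has a small input.

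A \emph{certificate} of a gate is a tree obtained by unfolding the circuit from that gate, keeping both inputs of each $\wedge$ gate and one input of each $\vee$ gate. An assignment satisfies $C$ if and only if it satisfies all the leaves of some certificate of the output. In a weak \textsc{dnnf}, no certificate contains opposite literals, because their lowest common ancestor would be a forbidden conjunction. A weak \textsc{dnnf} has \emph{repetition at most $d$} if each variable occurs in at most $d$ leaves of each certificate of the output.

An \textsc{nbp} is a \textsc{dag} with one source and one sink, some of whose edges are labelled by literals. Its size is the number of edges. It accepts an assignment if all the labels of some source-sink path are true. A path is \emph{consistent} if it carries no opposite literals.

An \textsc{nbp} with $m$ edges becomes a $0$-imbalanced \textsc{nnf} of size $O(m)$ as follows. The sink is replaced by $1$. Every other node is replaced by the disjunction, over its outgoing edges, of the label conjoined with the head. Each certificate then has the literals of a source-sink path.

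\subsection{Monotone programs with small labels}
\begin{definition}\label{def:program}
An \emph{$(s,d)$-program} is a \textsc{dag} with one source and one sink in which each edge $e$ is labelled by a monotone Boolean function of a set $Var(e)$ of at most $s$ variables. We say that $e$ \emph{involves} the variables of $Var(e)$. The following must hold.
\begin{enumerate}
\item On each source-sink path, each variable is involved in at most $d$ edges.
\item If $Var(e)=\emptyset$, then the label of $e$ is $1$. Otherwise $e$ is the only edge entering its head.
\end{enumerate}
An assignment \emph{satisfies} a path if it satisfies all its labels. The program accepts the assignments that satisfy some source-sink path.
\end{definition}

\begin{lemma}\label{lem:translate}
Let $C$ be an $\alpha$-imbalanced weak \textsc{dnnf} of repetition at most $d$ representing $\varphi(G)$, and let $n=|V(G)|$. Then $\varphi(G)$ is represented by a $(2n^{\alpha},d)$-program with at most $4|C|$ nodes.
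\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{definition}
Let $v,v'$ be nodes of a program such that there is a path from $v$ to $v'$. The pair $(v,v')$ \emph{forces} a variable $u$ if ${\bf 1}_u$ satisfies no path from $v$ to $v'$.
\end{definition}

When a source-sink path $P=(v_0,\dots,v_{\ell})$ is fixed, we call $0,\dots,\ell$ \emph{times}. The edges of an interval $[i,j]$ are the edges of $P$ between $v_i$ and $v_j$. The interval forces $u$ if $(v_i,v_j)$ does.

\begin{lemma}\label{lem:force}
Suppose that ${\bf g}$ satisfies $P$ and that $[i,j]$ forces $u$. Then the following hold.
\begin{enumerate}
\item ${\bf g}(u)=1$.
\item Some edge of $[i,j]$ involves $u$.
\item For each $l\in[i,j]$, one of $[i,l]$ and $[l,j]$ forces $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the first or the second statement fails, then ${\bf g}\leq{\bf 1}_u$ on all the variables involved in the edges of $[i,j]$. By monotonicity, ${\bf 1}_u$ satisfies this part of $P$, a contradiction. If the third statement fails, concatenate the two paths satisfied by ${\bf 1}_u$.
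\end{proof}

\section{An XP lower bound for imbalanced weak DNNFs of bounded repetition}\label{sec:lower}

\begin{definition}
For integers $q\geq2$, $A\geq1$ and $h\geq0$, the rooted tree $T(q,A,h)$ and the \emph{bags} $B(t)$ of its nodes are defined as follows. The bag of the root consists of the root itself. Let $t$ be a node of depth less than $h$. For every $K\subseteq B(t)$ with $|K|<q$, the node $t$ has $A$ children $t'$ with $B(t')=K\cup\{t'\}$. We say that these children \emph{keep} $K$. The nodes of depth $h$ are the leaves.
\end{definition}

Thus $B(t)$ consists of at most $q$ ancestors of $t$. The next lemma is the combinatorial engine. Its proof is given in Section \ref{sec:engine}.

\begin{lemma}\label{lem:engine}
Let $D\geq 2$ and $r\geq 1$ be integers. Suppose that each node of $T(D^{r+1},2r+1,h)$ is given at most $r$ intervals. Suppose also that for every node $t$ there is a set of at most $D$ points such that each node of $B(t)$ has an interval containing one of these points. Then some point belongs to intervals of at least $(h+1)/D$ distinct nodes.
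\end{lemma}

We now define the hard graphs. The following constants depend only on $d$:
\[
D=2d+2,\quad r=4dD,\quad q=D^{r+1},\quad A=2r+1,\quad Q=(d+1)q+2,\quad k_d=2Q.
\]
Fix $k\geq k_d$ and $\alpha$, and put $b=\lfloor k/(2Q)\rfloor$. For an integer $h$, put $w=bh/(4D^2)$. We take any $h$ large enough that
\begin{equation}\label{eq:h}
h\geq b,\qquad w\geq 8,\qquad A^h>(bdQ+1)w.
\end{equation}
Let
\[
T=T(Q,A,Dh),\qquad \Lambda=2\cdot 4^{bQ}|V(T)|,\qquad N=\big\lceil(4bdQ\Lambda)^{1/(1-\alpha)}\big\rceil .
\]

\begin{definition}
The graph $G$ has a set $X(t)$ of $2b$ \emph{core} vertices for each node $t$ of $T$. For each leaf $\lambda$ and each set $S$ formed by choosing exactly $b$ vertices from every $X(t)$ with $t\in B(\lambda)$, it has $N$ new \emph{test} vertices with neighbourhood $S$. There are no other vertices or edges.
\end{definition}

Every node of $T$ lies in the bag of some leaf, so $G$ has no isolated vertices. Give each node $t$ the set $\bigcup_{t'\in B(t)}X(t')$. For each test vertex, attach to its leaf a copy of the set of that leaf with the test vertex added. This is a tree decomposition of $G$, so $tw(G)\leq 2bQ\leq k$.

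The number $n$ of vertices is at most $N\Lambda$. Hence $2bdQn^{\alpha}\leq 2bdQ\Lambda N^{\alpha}\leq N/2$, and in particular
\begin{equation}\label{eq:N}
N>bdQ\cdot 2n^{\alpha}.
\end{equation}
Moreover, $n\leq(4bdQ\Lambda)^{2/(1-\alpha)}$ and $|V(T)|\leq(A2^Q)^{Dh+1}$. Since $h\geq b$, there is a constant $c_d=O(DQ)$ with
\begin{equation}\label{eq:n}
(1-\alpha)\log n\leq c_d\,h.
\end{equation}

\begin{definition}
Choose a set $Y(t)\subseteq X(t)$ of size $b$ for every node $t$. The corresponding \emph{selected assignment} sets a core vertex to $1$ if and only if it belongs to some $Y(t)$. It sets a test vertex to $0$ if and only if all its neighbours are set to $1$. For a set $K$ of nodes, we write $Y(K)=\bigcup_{t\in K}Y(t)$.
\end{definition}

Every selected assignment satisfies $\varphi(G)$. In the next two lemmas, $Z$ is a $(2n^{\alpha},d)$-program representing $\varphi(G)$, ${\bf g}$ is a selected assignment, and $P=(v_0,\dots,v_{\ell})$ is a source-sink path of $Z$ satisfied by ${\bf g}$. The lemmas are proved in Subsections \ref{sec:segments} and \ref{sec:bottleneck}.

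\begin{lemma}\label{lem:segments}
For every leaf $\lambda$ of $T$ there are at most $d+1$ intervals of times, called the \emph{segments} of $\lambda$, such that every vertex of $Y(B(\lambda))$ is forced by one of them.
\end{lemma}

\begin{lemma}\label{lem:bottleneck}
Some interval of times forces at least $w$ core vertices.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $C$ be a circuit for $\varphi(G)$ as in the theorem, and let $Z$ be the program given by Lemma \ref{lem:translate}. Choose the sets $Y(t)$ uniformly and independently. Any $j$ given vertices of $X(t)$ all belong to $Y(t)$ with probability at most $2^{-j}$. Hence, if a pair of nodes of $Z$ forces at least $w$ core vertices, these vertices are all set to $1$ with probability at most $2^{-w}$.

By Lemmas \ref{lem:bottleneck} and \ref{lem:force}, for every selected assignment this event occurs for some pair. The union bound gives $(4|C|)^2\geq 2^w$. Using \eqref{eq:h}, \eqref{eq:n} and $b\geq k/(4Q)$, we obtain
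\[
\log|C|\geq\frac w2-2\geq\frac w4=\frac{bh}{16D^2}\geq\frac{(1-\alpha)k\log n}{64\,QD^2c_d}.
\]
We set $\gamma_d=1/(64QD^2c_d)$. Letting $h$ grow gives infinitely many graphs.
\end{proof}

\subsection{Proof of Lemma \ref{lem:segments}}\label{sec:segments}
Let $S=Y(B(\lambda))$. At most $bdQ$ edges of $P$ involve a vertex of $S$, and each involves at most $2n^{\alpha}$ variables. By \eqref{eq:N}, there is a test vertex $z$ with neighbourhood $S$ that is involved in none of these edges. Note that ${\bf g}(z)=0$.

We cut $P$ into pieces that can be replaced independently, a standard device for read-$d$-times programs \cite{BRS}. For a node $v$ of $Z$, let $\mu(v)$ be the largest number of edges involving $z$ on a path from the source to $v$. Then $0\leq\mu(v)\leq d$. The value $\mu$ never decreases along an edge, and it increases along every edge involving $z$.

Call an edge of $P$ a \emph{jump} if $\mu$ increases along it. There are at most $d$ jumps. Deleting them leaves at most $d+1$ subpaths, possibly single nodes, and we take their intervals of times as the segments. The two ends of a segment have the same value of $\mu$, so \emph{no} path between them involves $z$.

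Let $u\in S$. We claim that ${\bf 1}_{u,z}$ satisfies every jump $e$. This is clear if $Var(e)=\emptyset$. Otherwise $e$ is the only edge entering its head, so the increase of $\mu$ means that $e$ involves $z$. By the choice of $z$, the edge does not involve $u$. Hence ${\bf g}\leq{\bf 1}_{u,z}$ on $Var(e)$, and the claim follows by monotonicity.

Suppose that no segment forces $u$. Replace each segment by a path with the same ends that is satisfied by ${\bf 1}_u$. These paths do not involve $z$, so ${\bf 1}_{u,z}$ satisfies them too. Together with the jumps, they form a source-sink path satisfied by ${\bf 1}_{u,z}$. This is impossible, since ${\bf 1}_{u,z}$ falsifies the clause $(u\vee z)$. \qed

\subsection{Proof of Lemma \ref{lem:bottleneck}}\label{sec:bottleneck}
Assume that every interval forces fewer than $w$ core vertices. Fix the segments of every leaf.

\paragraph{An extremal node.}
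For a leaf $\lambda$ and $K\subseteq B(\lambda)$, let $\sigma(\lambda,K)$ be the number of segments of $\lambda$ that have an edge involving a vertex of $Y(K)$. This number is monotone in $K$. For non-empty $K$ it lies between $1$ and $d+1$, by Lemmas \ref{lem:segments} and \ref{lem:force}. For a node $t$ with $|B(t)|<Q$, put
\[
f(t)=\min\{\sigma(\lambda,B(t)) : \lambda\text{ is a leaf descendant of }t\text{ and }B(t)\subseteq B(\lambda)\}.
\]
Such leaves exist, because we can descend from $t$ keeping $B(t)$ at every step.

Say that $t$ is \emph{near} $t_0$ if $t$ is a descendant of $t_0$ at distance at most $2h$, $B(t_0)\subseteq B(t)$, and $|B(t)\setminus B(t_0)|\leq q$. Start at the root, and move to a near node with a larger value of $f$ for as long as possible. After $j$ moves, the depth is at most $2hj$ and the bag has size at most $jq+1$. As $(d+1)q+1<Q$, the function $f$ is defined on all near nodes whenever $j\leq d$. Its range allows at most $d$ moves.

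We end at a node $t_0$ of depth at most $Dh-2h$, with $|B(t_0)|\leq dq+1$, such that
\begin{equation}\label{eq:extremal}
f(t)\leq f(t_0)\quad\text{for every $t$ near $t_0$.}
\end{equation}

Call a time $i$ a \emph{mark} if $i\in\{0,\ell\}$ or if the edge $(v_i,v_{i+1})$ of $P$ involves a vertex of $Y(B(t_0))$. A \emph{cell} is an interval whose ends are consecutive marks. There are at most $bdQ+1$ cells.

\begin{claim}\label{clm:marks}
For every $t$ near $t_0$ there are at most $d+1$ intervals, each containing a mark, such that every vertex of $Y(B(t))$ is forced by one of them.
\end{claim}

\begin{proof}
Let $\lambda$ attain the minimum in the definition of $f(t)$. This leaf is also eligible in the definition of $f(t_0)$. With \eqref{eq:extremal}, we get
\[
f(t)=\sigma(\lambda,B(t))\geq\sigma(\lambda,B(t_0))\geq f(t_0)\geq f(t).
\]
So $\sigma(\lambda,B(t))$ and $\sigma(\lambda,B(t_0))$ count the same segments, and each of these contains a mark. By Lemma \ref{lem:force}, every segment of $\lambda$ that forces a vertex of $Y(B(t))$ is among them.
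\end{proof}

\paragraph{A subtree unaffected by the cells.}
Descending from $t_0$ for $h$ steps and always keeping $B(t_0)$, we can reach $A^h$ nodes, whose subtrees are disjoint. The cells force fewer than $(bdQ+1)w$ core vertices altogether. By \eqref{eq:h}, one of these nodes, say $t_1$, has the following property: no cell forces a vertex of $X(t)$ for any descendant $t$ of $t_1$.

Let $U$ be the tree of nodes reachable from $t_1$ in at most $h$ steps, each of which keeps $B(t_0)$ and fewer than $q$ other nodes. All such steps exist in $T$, by the bounds on the depth and the bag of $t_0$. With the bags $B'(t)=B(t)\setminus B(t_0)$, the tree $U$ is a copy of $T(q,A,h)$. All its nodes are near $t_0$.

For a time $i$, let $i^-$ be the largest mark that is at most $i$, and let $i^+$ be the smallest mark that is at least $i$. Let $L(i)$ and $R(i)$ be the sets of core vertices forced by $[i^-,i]$ and by $[i,i^+]$, respectively. Put $F(i)=L(i)\cup R(i)$ and $F(-1)=\emptyset$. Our assumption gives
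\begin{equation}\label{eq:F}
|F(i)|<2w\quad\text{for every time $i$.}
\end{equation}

\begin{claim}\label{clm:pierce}
For every node $t$ of $U$ there is a set of at most $D$ times such that every vertex of $Y(B'(t))$ belongs to $F(i)$ for one of these times $i$.
\end{claim}

\begin{proof}
Take the ends of the intervals of Claim \ref{clm:marks}. Let $u\in Y(B'(t))$ be forced by one of these intervals, say $[i,j]$. As $[i,j]$ contains a mark, it splits into $[i,i^+]$, some cells, and $[j^-,j]$. By Lemma \ref{lem:force}, one of the parts forces $u$. By the choice of $t_1$, it is not a cell. Hence $u\in R(i)$ or $u\in L(j)$.
\end{proof}

\begin{claim}\label{clm:entries}
For every core vertex $u$, the set $\{i: u\in F(i)\}$ is a union of at most $2d$ intervals.
\end{claim}

\begin{proof}
At a mark, both $L$ and $R$ are empty. Suppose that $u\in L(i+1)\setminus L(i)$. Then $i+1$ is not a mark, so $(i+1)^-=i^-$. Thus $[i^-,i+1]$ forces $u$ and $[i^-,i]$ does not. By Lemma \ref{lem:force}, the edge $(v_i,v_{i+1})$ involves $u$. This happens for at most $d$ values of $i$, so $\{i:u\in L(i)\}$ is a union of at most $d$ intervals. The same argument with time reversed applies to $R$.
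\end{proof}

\paragraph{Applying the engine.}
For a node $t$ of $U$, put $y_t(i)=|F(i)\cap Y(t)|$. Consider the maximal intervals of times on which $y_t>b/(2D)$. Call such an interval a \emph{window} of $t$ if it contains a time at which $y_t\geq b/D$.

Let a window start at time $i$ and contain a time $p$ with $y_t(p)\geq b/D$. Since $y_t(i-1)\leq b/(2D)$, at least $b/(2D)$ vertices of $Y(t)$ enter $F$ during $[i,p]$. By Claim \ref{clm:entries}, the vertices of $Y(t)$ enter $F$ at most $2db$ times in total. The windows of $t$ are disjoint, so there are at most $4dD=r$ of them.

By Claim \ref{clm:pierce}, for each node $t$ of $U$ there are at most $D$ times such that every $t'\in B'(t)$ has $y_{t'}\geq b/D$ at one of them. That time lies in a window of $t'$. So the windows satisfy the hypotheses of Lemma \ref{lem:engine}, and some time $i$ lies in windows of more than $h/D$ nodes. The sets $Y(t)$ are disjoint, hence
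\[
|F(i)|>\frac hD\cdot\frac b{2D}=2w,
\]
which contradicts \eqref{eq:F}. \qed

\subsection{Proofs of Corollary \ref{cor:pw} and Proposition \ref{prop:tight}}
Both proofs use the following monotone read-once \textsc{nbp}, which we call a \emph{sweep}. It goes through the vertices in a fixed order, guesses a value for each, and remembers some of the guesses. Guessing $1$ for $v$ is an edge labelled $v$. Guessing $0$ is an unlabelled edge, available only if no remembered neighbour of $v$ has been guessed $0$. A sweep accepts every satisfying assignment. It enforces the clause of an edge whenever the earlier end is still remembered as the later end is met.

\begin{proof}[Proof of Corollary \ref{cor:pw}]
Take $G$ from Theorem \ref{th:lower} with $\alpha=0$, and suppose that it is a union of $d$ graphs of pathwidth at most $p$. Sweep each of them along its path decomposition, remembering the current bag, and concatenate the sweeps. This gives a monotone $0$-imbalanced \textsc{nnf} for $\varphi(G)$ of repetition at most $d$ and size $O(dn2^p)$. Hence $p\geq(\gamma_dk-1)\log n-\log d-O(1)$, which is at least $\frac{\gamma_d}{2}k\log n$ for large $k$ and $n$. Since pathwidth is always $O(tw(G)\log n)$, the treewidth of these graphs is unbounded as $k$ grows.
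\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
A graph of treewidth at most $k$ has a separator of at most $k+1$ vertices whose removal leaves components of at most half its size. Remove such separators recursively for $p=\lceil(1-\alpha)\log n\rceil$ rounds. The \emph{final} components have at most $n^{\alpha}$ vertices. Divide the rounds into $d$ groups of at most $\lceil p/d\rceil$ rounds each.

The $j$-th sweep traverses the recursion depth first, meeting each separator before the components below it. It remembers only the separators of group $j$ on the current branch. These have at most $2^{2(k+1)}n^{(1-\alpha)(k+1)/d}$ assignments. Together, the $d$ sweeps enforce all the clauses except those inside final components.

In the last sweep, we instead treat each final component in a single step. The label of this step is the conjunction of the clauses inside the component and of those of its vertices that have a remembered neighbour guessed $0$. It has a \textsc{dnnf} of size $2^{O(k)}n^{O(1)}$ \cite{Darwiche}, which can be made monotone as in the Appendix.

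Concatenate the sweeps and convert the result into a circuit as in Section \ref{sec:prelim}. Each sweep reads a variable at most once, and each conjunction has an input on at most $n^{\alpha}$ variables.
\end{proof}

\section{Proof of Lemma \ref{lem:engine}}\label{sec:engine}
Put $q=D^{r+1}$. We regard intervals given to different nodes as different objects, and write $node(I)$ for the node of $I$. Two intervals are \emph{linked} if they intersect and their nodes are comparable.

\begin{definition}
We write $I\succeq J$ if there is a sequence $I=I_0,I_1,\dots,I_m=J$ with $m\geq 0$, in which consecutive intervals are linked and $I_1,\dots,I_m$ belong to proper descendants of $node(I)$. We put $\Gamma(I)=\{J: I\succeq J\}$.
\end{definition}

\begin{claim}\label{clm:nested}
If $node(I)$ is a proper ancestor of $node(I')$ and $\Gamma(I)\cap\Gamma(I')\neq\emptyset$, then $\Gamma(I')\subseteq\Gamma(I)$. In particular, $\succeq$ is transitive.
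\end{claim}

\begin{proof}
The set $\Gamma(I')$ is connected by links, and all its members belong to proper descendants of $node(I)$. So a sequence from $I$ to one member can be extended to any other member.
\end{proof}

\begin{definition}
A \emph{probe} is a set of at most $D$ of the given intervals. A probe $\Pi$ covers a node $t$ \emph{through} an interval $I$ of $t$ if $I\succeq J$ for some $J\in\Pi$. It \emph{covers} $t$ if it does so through some interval, and it covers a set of nodes if it covers each of them.
\end{definition}

Every bag is covered by a probe. Indeed, take the points that the hypothesis provides for the bag. For each point that lies in an interval of the bag, choose such an interval whose node is deepest. Every other node of the bag with an interval containing that point is covered by a single link.

The next claim is the Helly-type property.

\begin{claim}\label{clm:helly}
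Every set $K$ of $q$ pairwise comparable nodes has a node $t$ such that every probe covering $K\setminus\{t\}$ also covers $t$.
\end{claim}

\begin{proof}
We prove the following statement by induction on $s$. Let $t_1,\dots,t_m$ be distinct pairwise comparable nodes, in order of increasing depth. Let $\mathcal A_j$ be a set of at most $s$ intervals of $t_j$. Suppose that for each $i$ there is a probe $\Pi_i$ that does not cover $t_i$, but covers every $t_j$ with $j>i$ through a member of $\mathcal A_j$. Then $m\leq 1+D+\dots+D^s$.

For $s=0$, the probe $\Pi_1$ cannot cover a second node as required, so $m\leq1$. Let $s\geq1$. For each $j\geq2$, choose $I_j\in\mathcal A_j$ and $J_j\in\Pi_1$ with $I_j\succeq J_j$. Group the indices $j\geq 2$ according to $J_j$. There are at most $D$ groups.

Let $i<j$ lie in the same group. By Claim \ref{clm:nested}, $I_i\succeq I_j$. Hence $\Pi_i$ does not cover $t_j$ through $I_j$, since otherwise it would cover $t_i$ through $I_i$. So each group satisfies the hypothesis with the sets $\mathcal A_j\setminus\{I_j\}$, which have size at most $s-1$. Therefore $m\leq1+D(1+D+\dots+D^{s-1})$, which completes the induction.

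If the claim failed, the statement with $s=r$ would give $q\leq1+D+\dots+D^r<D^{r+1}$, a contradiction.
\end{proof}

Let $rank(I)$ be the maximum, over all points $p$, of the number of nodes having an interval in $\Gamma(I)$ that contains $p$. Clearly $rank(I)\geq1$. Call a child $c$ of $node(I)$ \emph{tight} for $I$ if some $J\in\Gamma(I)$ in the subtree of $c$ has $rank(J)\geq rank(I)$. The following is a version of the three-branch argument for the pathwidth of trees \cite{EST}.

\begin{claim}\label{clm:tight}
At most two children of $node(I)$ are tight for $I$.
\end{claim}

\begin{proof}
Suppose that $c_1,c_2,c_3$ are tight, as witnessed by $J_1,J_2,J_3$. Let $p_i$ be a point attaining $rank(J_i)$. We may assume that $p_1\leq p_2\leq p_3$.

Let $\Gamma'$ consist of $I$ and of the members of $\Gamma(I)$ in the subtrees of $c_1$ and $c_3$. Linked intervals have comparable nodes, so a sequence witnessing $I\succeq J$ stays in the subtree of one child after leaving $I$. Hence $\Gamma'$ is connected by links, and its union is an interval. It includes $\Gamma(J_1)$ and $\Gamma(J_3)$, so the union contains $p_1$ and $p_3$, and therefore $p_2$.

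Thus $p_2$ lies in a member of $\Gamma(I)$ whose node is outside the subtree of $c_2$. It follows that $rank(I)\geq rank(J_2)+1$, a contradiction.
\end{proof}

We now choose a branch $t_0,t_1,\dots,t_h$, starting at the root. Suppose that $t_j$ has been chosen, with $j<h$. If $|B(t_j)|<q$, let $K=B(t_j)$. Otherwise obtain $K$ from $B(t_j)$ by removing the node given by Claim \ref{clm:helly}. There are $2r+1$ children of $t_j$ that keep $K$. By Claim \ref{clm:tight}, one of them is not tight for any interval of $t_j$. We take it as $t_{j+1}$.

Every probe covering $B(t_{j+1})$ covers $K$, and hence covers $B(t_j)$. Therefore a probe covering $B(t_h)$ covers all of $t_0,\dots,t_h$. So this probe has a member $J$ such that $I_1\succeq J,\dots,I_m\succeq J$ for intervals $I_1,\dots,I_m$ of $m\geq(h+1)/D$ distinct nodes of the branch.

List these intervals by increasing depth. By Claim \ref{clm:nested}, $I_1\succeq I_2\succeq\dots\succeq I_m$. Each $I_{i+1}$ lies in the subtree of a child that is not tight for $I_i$, so $rank(I_i)>rank(I_{i+1})$. Hence $rank(I_1)\geq m$, which proves the lemma. \qed

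\section{An FPT upper bound for semantic read-twice programs}\label{sec:upper}
In this section we prove Theorem \ref{th:upper}. Let $\varphi$ be a \textsc{cnf} with $n$ variables and primal treewidth $k$. By \cite{Bodlaender}, its primal graph has a rooted binary tree decomposition of width at most $3k+2$ and height $H=O(\log n)$, where the hidden constant is absolute. By adding empty bags, we make the tree a complete binary tree of height $H$. We number its nodes in preorder and put
\[
m=2^{3k+3},\qquad M=m^3.
\]
A variable is \emph{owned} by the highest node whose bag contains it. Each clause is assigned to one node whose bag contains its variables. To \emph{read} a node is to read each variable it owns once.

A \emph{state} of a node $t$ is an assignment to those variables of its bag that it does not own. There are at most $m$ states. Fix an input assignment ${\bf g}$. A state $a$ of $t$ extends to the whole bag by the values of ${\bf g}$ on the owned variables. This extension determines a state $a_c$ of each child $c$. The pair $(t,a)$ \emph{fails} if the extension falsifies a clause assigned to $t$.

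\begin{definition}
A \emph{trail} from $(t,a)$ is a sequence of pairs that starts with $(t,a)$, passes from each $(t',a')$ to $(c,a'_c)$ for a child $c$ of $t'$, and ends in a failing pair. We let $Bad(t)$ be the set of states $a$ such that there is a trail from $(t,a)$.
\end{definition}

The root has only the empty state, and ${\bf g}$ satisfies $\varphi$ if and only if $Bad(root)=\emptyset$. Moreover,
\begin{equation}\label{eq:rec}
a\in Bad(t)\iff (t,a)\text{ fails, or }a_c\in Bad(c)\text{ for some child $c$ of $t$}.
\end{equation}

A trail from $(t,a)$ is determined by its last node. The \emph{canonical} trail is the one whose last node has the smallest number. As the numbering is in preorder, this trail obeys the following \emph{canonical rule}. It stops if the current pair fails. Otherwise it goes to the left child $c$ if the state it induces there lies in $Bad(c)$, and to the right child if not.

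We describe a nondeterministic algorithm with three procedures and a global integer counter $cnt$, initially $0$.

\medskip
\noindent{\bf Witness$(e)$}, for a node $e$.
\begin{enumerate}
\item Guess a set $W$ of states of $e$, and start one trail from each of them.
\item Follow all the trails together, in a depth-first traversal of the nodes they visit. Read each visited node once. At that node, guess for each trail present whether it stops, goes left or goes right. At a leaf, all the trails stop.
\item When a trail stops, reject unless its current pair fails, and add the number of the node to $cnt$.
\item When all the trails have stopped, return $W$.
\end{enumerate}

\noindent{\bf Block$(t)$}, for a node $t$. The \emph{block} of $t$ consists of its descendants at distance less than $M$. The \emph{exits} are its descendants at distance exactly $M$, if there are any.
\begin{enumerate}
\item Traverse the block depth first, reading each of its nodes once. For each exit $e$, obtain $W_e$ by calling Witness$(e)$. Compute a set of states for each node of the block by \eqref{eq:rec}, using $W_e$ in place of $Bad(e)$. Retain only the set computed for $t$ and the sum $s=\sum_e|W_e|$.
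\item For each exit $e$ from left to right, guess a set $V_e$ of states and subtract $|V_e|$ from $s$. Reject if $s<0$, and otherwise call Walk$(e,V_e,V_e)$.
\item Reject unless $s=0$. Return the set computed for $t$.
\end{enumerate}

\noindent{\bf Walk$(t,V,L)$}. Here $V$ is a claimed value of $Bad(t)$, and $L$ is a list of at most $m$ members of $V$, possibly with repetitions. They are the current states of the trails being followed.
\begin{enumerate}
\item Read $t$. Guess a set $V_c$ for each child $c$. Reject unless \eqref{eq:rec} holds for all states with $V$ and $V_c$ in place of $Bad(t)$ and $Bad(c)$.
\item Advance each member of $L$ by the canonical rule, using the sets $V_c$. For each member that stops, subtract the number of $t$ from $cnt$. The other members form lists $L_c$ for the children.
\item For each child $c$ with $L_c$ empty, call Block$(c)$, and reject unless it returns $V_c$.
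\item For each child $c$ with $L_c$ non-empty, from left to right, call Walk$(c,V_c,L_c)$. The last of these calls replaces the current call, whose data are discarded.
\end{enumerate}

The algorithm calls Walk$(root,\emptyset,\emptyset)$. It accepts if this call ends without rejection and $cnt=0$.

\begin{lemma}\label{lem:correct}
The algorithm has an accepting run on ${\bf g}$ if and only if ${\bf g}$ satisfies $\varphi$. In an accepting run, all the sets $V$, $V_c$, $V_e$ and $W_e$ are equal to the $Bad$ sets of their nodes.
\end{lemma}

\begin{proof}
We show, by induction on the height of $t$, that a call Walk$(t,V,L)$ that does not reject has $V=Bad(t)$, and that a call Block$(t)$ that does not reject returns $Bad(t)$.

For Walk, the calls on the children give $V_c=Bad(c)$, and then Step 1 gives $V=Bad(t)$. For Block, Step 2 gives $V_e=Bad(e)$ for every exit. The trails checked by Witness give $W_e\subseteq Bad(e)$. Step 3 gives $\sum_e|W_e|=\sum_e|V_e|$. So $W_e=Bad(e)$ for all exits, and Step 1 has computed $Bad(t)$.

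This proves the second statement, and shows that acceptance implies $Bad(root)=\emptyset$. Conversely, if $Bad(root)=\emptyset$, guess the true sets and the canonical trails throughout. No test fails, and every number added to $cnt$ is later subtracted.
\end{proof}

\begin{lemma}\label{lem:twice}
An accepting run on an assignment ${\bf g}$ reads every variable at most twice.
\end{lemma}

\begin{proof}
Outside the calls of Witness, every node is read exactly once, either by a call of Walk or as a member of a block.

Let $e$ be an exit of one of the blocks of the run. Let $R(e)$ be the set of nodes read by Walk$(e,V_e,V_e)$ and by the calls of Walk that descend from it with no call of Block in between. Each call of Walk arises in this way from at most one exit, so the sets $R(e)$ are pairwise disjoint. By Lemma \ref{lem:correct}, these calls follow exactly the canonical trails from the pairs $(e,a)$ with $a\in Bad(e)$. In particular, $R(e)$ contains all the nodes of these trails.

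Also by Lemma \ref{lem:correct}, Witness$(e)$ follows one trail from each of the same pairs. Let $p(e,a)$ be the number of the last node of that trail, and let $p^*(e,a)$ be the corresponding number for the canonical trail. At the end of the run,
\[
0=cnt=\sum_{e}\ \sum_{a\in Bad(e)}\big(p(e,a)-p^*(e,a)\big).
\]
Every term is non-negative, so all the terms vanish. Hence Witness$(e)$ follows canonical trails only, and reads only nodes of $R(e)$. Every node is therefore read at most once by all the calls of Witness together.
\end{proof}

\begin{lemma}\label{lem:space}
The algorithm terminates and uses $O(H+m^4)$ bits of memory. This holds even if repeated reads of a variable return different values.
\end{lemma}

\begin{proof}
Each call performs finitely many steps and makes calls only at proper descendants of its node. So every run terminates.

All the unfinished calls and traversals are located at ancestors of the current node. We store the current node as a sequence of left and right turns. For each ancestor we store $O(1)$ bits, saying what is pending there and at which step. This takes $O(H)$ bits, and it also identifies the current exit of every unfinished Block. Since $|cnt|\leq m4^{H+1}$, the counter takes $O(H+\log m)$ bits. A set or a list of states takes $O(m^2)$ bits.

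The unfinished calls of Block are at least $M$ levels apart, so there are at most $H/M+1$ of them. After Step 1, such a call stores a set of states and a number $s\leq m2^M$. This is $O(M)$ bits.

Consider a maximal sequence of unfinished calls of Walk with no call of Block between them. Together they follow at most $m$ trails. Each call except the lowest is holding a non-empty list for its right child, as otherwise it would have been replaced. These lists contain different trails. So the sequence has at most $m+1$ calls and takes $O(m^3)=O(M)$ bits. There are at most $H/M+2$ such sequences.

Finally, at most one call of Block is in Step 1. Besides the running sum, it stores $O(m)$ bits on each of $M$ levels. At most one call of Witness is unfinished, and it stores $W$ and at most $m$ non-empty lists.

The total is $O(H)+(H/M+2)\cdot O(M)+O(Mm)=O(H+m^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
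Take as nodes the configurations that the algorithm can reach when reads may return arbitrary values. A read of a variable $x$ gives two edges, labelled $x$ and $\neg x$. All other steps give unlabelled edges. Merge the accepting configurations into a sink, and delete the nodes from which the sink is unreachable. (If $\varphi$ is unsatisfiable, take instead a single inconsistent path.)

By Lemma \ref{lem:space}, the graph is acyclic and has size $2^{O(H+m^4)}=2^{2^{O(k)}}n^{O(1)}$. Its consistent source-sink paths are the accepting runs on assignments. By Lemma \ref{lem:correct} it represents $\varphi$, and by Lemma \ref{lem:twice} it is semantic read-twice.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In weak \textsc{dnnf}s, no constant amount of repetition compensates for the absence of balanced conjunctions on \textsc{cnf}s of bounded treewidth. If inconsistent paths are allowed and left unrestricted, then two readings suffice. One natural model lies between these results.

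\begin{question}
Is there a constant $d$ such that \textsc{cnf}s of primal treewidth $k$ have \textsc{fpt}-sized \textsc{nbp}s in which every path, consistent or not, reads each variable at most $d$ times?
\end{question}

Neither of our proofs settles this. Lemma \ref{lem:segments} replaces several segments independently, and in the presence of negations the replacements may contradict each other. Lemma \ref{lem:twice} needs Witness and Walk to see the same input, so it says nothing about inconsistent paths.

There are also two quantitative gaps. Our proof gives $\gamma_d=2^{-O(d^2\log(d+1))}$, whereas Proposition \ref{prop:tight} only shows that the best possible constant is at most $1/d$. The loss comes mainly from the bag size in Claim \ref{clm:helly}. We also do not know whether the factor $2^{2^{O(k)}}$ in Theorem \ref{th:upper} can be made singly exponential.

\appendix
\section{Proof of Lemma \ref{lem:translate}}
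For a gate $t$, let $t^+$ be the monotone function computed at $t$ after all the negative literals are replaced by $1$. We regard it as a function of $Var(t)$.

At the output, this replacement does not change the function. Indeed, it can only add satisfying assignments. Conversely, suppose that ${\bf g}$ satisfies all the positive leaves of a certificate of the output. Let ${\bf g}'$ set exactly the variables of those leaves to $1$. The certificate has no opposite literals, so ${\bf g}'$ satisfies all its leaves and hence satisfies $\varphi(G)$. As ${\bf g}'\leq{\bf g}$ and $\varphi(G)$ is monotone, ${\bf g}$ satisfies $\varphi(G)$ as well.

The output is large, because $\varphi(G)$ depends on all of its $n\geq2$ variables. No literal is large. The nodes of the program are the large gates and a new sink, and the source is the output. The edges leaving a large gate $t$ are as follows.
\begin{enumerate}
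\item If $t$ is a disjunction, it has an edge labelled $1$ to each large input. For each small input $t'$, it has an edge to the sink labelled $(t')^+$.
\item If $t$ is a conjunction with a large input $t'$ and a small input $t''$, it has an edge to $t'$ labelled $(t'')^+$.
\item If $t$ is a conjunction of two small inputs, it has an edge to the sink labelled $t^+$.
\end{enumerate}
As $C$ is $\alpha$-imbalanced, there are no other cases. Every label has at most $2n^{\alpha}$ variables. By induction, an assignment satisfies $t^+$ if and only if it satisfies a path from $t$ to the sink. So the program represents $\varphi(G)$.

Suppose that $j$ edges of a source-sink path involve a variable $x$. The gate that labels such an edge has a certificate containing a literal of $x$, since a path from the gate down to that literal extends to a certificate. Choose such certificates for these $j$ edges, and arbitrary certificates for the gates labelling the other edges. Attached along the path, they form a certificate of the output in which $x$ occurs at least $j$ times. Hence $j\leq d$.

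Finally, subdivide every edge, keeping its label on the first half and labelling the second half by $1$. This ensures the second condition of Definition \ref{def:program}. The number of nodes is at most $|C|+1+2|C|\leq4|C|$. \qed

\end{document}
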